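# PERSISTENT ILL-CONDITIONING OF THE SPECTRAL DECOMPOSITION OF MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral bounds on the convergence and sensitivity of a finite Markov chain involve the condition number of its eigenvector matrix in the total variation norm. We ask whether a small change in the transition matrix can always make this number moderate, and show that it cannot. For $d\ge3$ and $\delta>0$ there is an $\varepsilon>0$, independent of the number $N$ of states, with the following property for the random walk on almost every $d$-regular graph. Every diagonalizable matrix within distance $\varepsilon$ of the transition matrix has a spectral projection of norm at least $N^{1/2-\delta}$. If the perturbed matrix is a transition matrix whose time reversal is also within distance $\varepsilon$, then all its eigenvector matrices have condition number at least $N^{1-\delta}$. Both exponents are optimal. In contrast, every banded transition matrix is within $\varepsilon$ of a real, not necessarily stochastic, matrix whose condition number is bounded in terms of $\varepsilon$ and the bandwidth.

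*Keywords:* Markov chain; eigenvector condition number; approximate diagonalization; perturbation bound; random regular graph

2020 Mathematics Subject Classification: Primary 60J10; Secondary 15A12; 15A18; 05C80

## 1. Introduction

Mitrophanov [19] showed how a geometric convergence estimate for a Markov chain yields a bound on its sensitivity to perturbation. For an ergodic chain with $N$ states and a diagonalizable transition matrix $P=W^{-1}BW$, Theorem 4.1 of [19] supplies the estimate $D\beta^n$, where $\beta$ is the largest modulus of a nonunit eigenvalue and $D$ is computed from the spectral projections. The constant $D$ is dominated by $\kappa(W)=\|W\|\|W^{-1}\|$, which also bounds the sensitivity of the eigenvalues; see [18] for continuous time. The norms here are those induced by total variation. A separate line of work concerns the Euclidean norm. Davies [9] proposed perturbing a matrix before diagonalizing it, and it is known that a small perturbation makes the Euclidean condition number of the eigenvectors polynomial in $N$ [2], [14].

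The constants $D$ and $\kappa(W)$ can be large for very simple chains. For the random walk on a cycle, $D\ge\lfloor N/2\rfloor$. However, transition probabilities are rarely known exactly, and we are free to diagonalize a matrix near $P$ instead of $P$ itself. This suggests a question. *Given $\varepsilon>0$, is every transition matrix within distance $\varepsilon$ of a matrix for which $\kappa(W)$ is bounded in terms of $\varepsilon$ alone?* The Euclidean counterpart was posed by Davidson, Herrero and Salinas [8]; see [2, Section 5]. We have not found the question considered for total variation.

The answer is negative, and the counterexamples are symmetric matrices, which in the Euclidean norm are perfectly conditioned. Let $P$ describe the random walk on a typical regular graph of fixed degree $d\ge3$. We prove that, on a ball around $P$ whose radius depends only on $d$ and $\delta$, every diagonalizable matrix has $\kappa(W)\ge D\ge N^{1/2-\delta}$. For the reversible chains in the ball, and more generally for chains whose time reversal also lies in it, $\kappa(W)\ge N^{1-\delta}$. Since $P$ itself admits $\kappa(W)\le N$, such perturbations gain almost nothing. For banded matrices, including those of birth–death chains and of the walk on a cycle, the answer is positive if real nonstochastic perturbations are allowed.

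Section 2 fixes the notation and collects known facts. Section 3 contains the main tool, an inequality that forces eigenvectors to spread out. The lower bounds are derived in Section 4, and banded matrices are treated in Section 5. The appendix relates our results and methods to earlier work.

## 2. Preliminaries

Vectors and matrices are complex and indexed by $\{1,\dots,N\}$. Vectors are rows unless stated otherwise, $e_x$ is the $x$th unit vector, and $\mathbf e$ is the vector of ones. We put
$$\|q\|=\sum_x|q_x|,\qquad \|A\|=\max_x\|e_xA\|,$$
and write $A-z$ for $A-zI$. The matrix $|A|$ has entries $|A_{xy}|$, and inequalities between vectors are entrywise. If $A$ is an irreducible transition matrix with stationary distribution $\pi$, its time reversal is $\bar A_{xy}=\pi_yA_{yx}/\pi_x$.

Let $A=W^{-1}BW$ with $B$ diagonal. Denote the rows of $W$ by $w_k$ and the columns of $W^{-1}$ by $v_k$, so that $w_kv_k=1$. Let $\beta_j$ be the distinct eigenvalues, and let $\Pi_j$ be the sum of $v_kw_k$ over the $k$ with $B_{kk}=\beta_j$. Define
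$$D(A)=\max_x\sum_{j:\,\beta_j\ne1}\|e_x\Pi_j\|,\qquad U(A)=\max_J\Big\|\sum_{j\in J}\Pi_j\Big\|,$$
where $J$ ranges over the subsets of $\{j:\beta_j\neq1\}$. The first quantity is the constant $D$ of [19], and the second is the largest norm of a spectral projection onto nonunit eigenvalues. The triangle inequality gives
$$U(A)\le D(A)\le\max_x\sum_k|v_k(x)|\,\|w_k\|\le\kappa(W).\tag{2.1}$$
By the Bauer–Fike theorem [12], every eigenvalue $\zeta$ of $A+F$ satisfies
$$\min_j|\beta_j-\zeta|\le\kappa(W)\|F\|.\tag{2.2}$$
The norm of a matrix is at most $\sqrt N$ times its Euclidean operator norm. Hence, for real symmetric $A$ and orthogonal $W$,
$$U(A)\le\sqrt N,\qquad\kappa(W)\le N,\qquad\|(A-z)^{-1}\|\le\frac{\sqrt N}{\min_j|\beta_j-z|}.\tag{2.3}$$

We need two inequalities for the eigenvalues $z_1,\dots,z_N$ of an arbitrary matrix $A$, counted with algebraic multiplicity. Schur's inequality [12], applied after a diagonal similarity, gives
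$$\sum_k|z_k|^2\le\sum_{x,y}\frac{\mu_x}{\mu_y}|A_{xy}|^2\tag{2.4}$$
for every positive vector $\mu$. By a theorem of Kahan [15], if $P$ is Hermitian with eigenvalues $\lambda_k$, then the $z_k$ can be numbered so that
$$\sum_k|z_k-\lambda_k|^2\le2\sum_{x,y}|A_{xy}-P_{xy}|^2\le2N\|A-P\|^2.\tag{2.5}$$

In Sections 2–4, $d\ge3$ is fixed, and $P$ is the adjacency matrix of a simple $d$-regular graph divided by $d$. Put
$$\mathcal I=\big[-2\sqrt{d-1}/d,\ 2\sqrt{d-1}/d\big]\subset(-1,1).$$
We call the graph *$(\eta,s)$-sparse* if every set of $k\le s$ vertices spans at most $(1+\eta)k$ edges. A property holds for *almost every* $d$-regular graph if the proportion of such graphs on $N$ vertices that have it tends to 1 as $N\to\infty$ with $dN$ even. We use three standard facts.

**(G1)** For each $\eta>0$ there is a $\sigma>0$ such that almost every graph is $(\eta,\sigma N)$-sparse.

**(G2)** Almost every graph has diameter at most $2\log N$ [6].

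**(G3)** There is a $c_d>0$ such that, for each fixed $r\in(0,1/d]$ and almost every graph, at least $c_drN$ eigenvalues of $P$ lie in $[-r,r]$.

Fact (G3) holds because the limiting eigenvalue density is continuous and positive in the interior of $\mathcal I$ [17]. To see (G1), use the pairing model, which yields a simple graph with probability bounded away from zero [5]. Expose the partners of the half-edges of a given set of $k\le N/4$ vertices one at a time. Each falls in the set with conditional probability at most $2k/N$. The expected number of offending $k$-sets is therefore at most $(eN/k)^k\,2^{dk}(2k/N)^{(1+\eta)k}$. For small $\sigma$, the sum over $k\le\sigma N$ tends to zero.

## 3. A delocalization inequality

Fix $\gamma\in(0,\tfrac12)$ and put $p=1/(1-\gamma)\in(1,2)$. For $\alpha\ge0$, let $\theta>\theta'>0$ be the roots of
$$u^2-d(1+\alpha)u+(d-1)=0.$$
Since $\theta=d-1$ when $\alpha=0$, we can fix $\alpha\in(0,1]$ such that
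$$\theta^\gamma<\sqrt{d-1}.\tag{3.1}$$
Call a vector $\mu$ *admissible* if $\mu\ge\mathbf e$ and $\mu P\le(1+\alpha)\mu$, and define
$$\|q\|_\mu=\Big(\sum_x|q_x|^p\mu_x^{1-p}\Big)^{1/p}.$$
The weights are needed because a perturbation with small row sums may have column sums of order $N$.

**Theorem 3.1.** *There are positive constants $\eta$, $\varepsilon_1$, and $C$, depending only on $d$ and $\gamma$, with the following property. Suppose that the graph is $(\eta,s)$-sparse, that $\mu$ is admissible, and that*
$$\|A-P\|\le\varepsilon_1,\qquad\mu|A-P|\le\varepsilon_1\mu,\qquad\operatorname{dist}(z,\mathcal I)\le\varepsilon_1.$$
*Then, for every vector $q$,*
$$\Big(\sum_x\frac{|q_x|^2}{\mu_x}\Big)^{1/2}\le\|q\|_\mu\le C\big(\|q(A-z)\|_\mu+s^{-\gamma}\|q\|\big).\tag{3.2}$$

*Proof.* The first inequality holds because the $\ell_2$-norm is at most the $\ell_p$-norm and $\mu_x^{-p/2}\le\mu_x^{1-p}$. We prove the second in four steps. Throughout, $t\in\mathcal I$.

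*Step 1: two estimates.* Suppose that $\|K\|\le a$ and $\mu|K|\le b\mu$. By Hölder's inequality,
$$|(qK)_y|^p\le(b\mu_y)^{p-1}\sum_x|q_x|^p\mu_x^{1-p}|K_{xy}|.$$
Multiplying by $\mu_y^{1-p}$ and summing over $y$, we obtain
$$\|qK\|_\mu\le a^{1-\gamma}b^\gamma\|q\|_\mu.\tag{3.3}$$
In particular, $\|q(P-t)\|_\mu\le3\|q\|_\mu$.

Next, fix a vertex $y$. Let $a_n$ be the sum, over the nonbacktracking walks of length $n$ from $y$, of the value of $\mu$ at the last vertex. Admissibility says that the sum of $\mu$ over the neighbours of $x$ is at most $(\theta+\theta')\mu_x$. Thus $a_1\le(\theta+\theta')a_0$. Summing the same inequality over the last vertices of the walks of length $n\ge1$ gives
$$a_{n+1}+(d-1)a_{n-1}\le(\theta+\theta')a_n.$$
Since $\theta\theta'=d-1$, this reads $a_{n+1}-\theta'a_n\le\theta(a_n-\theta'a_{n-1})$. Hence $a_{n+1}\le\theta'a_n+\theta^{n+1}a_0$, and by induction
$$a_n\le(n+1)\theta^n\mu_y.\tag{3.4}$$

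*Step 2: vectors carried by a pseudoforest.* A pseudoforest is a graph with at most one cycle in each component. Let $q$ have support $S$, and suppose that the edges meeting $S$ form a pseudoforest. We claim that
$$\|q\|_\mu\le C_1\|q(P-t)\|_\mu,\tag{3.5}$$
where $C_1$ depends only on $d$ and $\gamma$.

In a component with a cycle, orient the cycle cyclically and all other edges towards it. In a tree component, orient all edges towards one leaf. This leaf is not in $S$, since vertices of $S$ have degree $d$ in the pseudoforest. Every vertex now has at most one outgoing edge, and every vertex of $S$ has one outgoing and $d-1$ incoming edges.

Let $R$ be the zero–one matrix of this orientation. Then $\|R^n\|\le1$. Directed walks do not backtrack, so (3.4) gives $\mu R^n\le(n+1)\theta^n\mu$. By (3.3), the norm of $R^n$ with respect to $\|\cdot\|_\mu$ is at most $(n+1)^\gamma\theta^{\gamma n}$.

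For $x\in S$, each of the $d-1$ edges entering $x$ starts at a vertex $y$ with $e_yR=e_x$. Therefore $d\,e_xPR=e_xR^2+(d-1)e_x$, and
$$d\,q(P-t)R=q\big(R^2-dtR+(d-1)I\big)=q(\xi-R)(\bar\xi-R).$$
Here $\xi$ and $\bar\xi$ are the roots of $u^2-dtu+(d-1)$, and $|\xi|=\sqrt{d-1}$ because $t\in\mathcal I$. By the Neumann series, both factors on the right have inverses of norm at most
$$\Lambda=\sum_{n\ge0}(n+1)^\gamma\theta^{\gamma n}(d-1)^{-(n+1)/2},$$
which is finite by (3.1). This proves (3.5) with $C_1=d\Lambda^2(2\theta)^\gamma$.

*Step 3: vectors with small support.* Choose $\eta$ so that $(3C_1+1)(\eta d)^{1/p}\le\frac12$, and put $m=s/(d+1)$. We claim that
$$\|q\|_\mu\le2C_1\|q(P-t)\|_\mu\quad\text{if $q$ has at most $m$ nonzero entries.}\tag{3.6}$$

The edges meeting the support of $q$ involve at most $s$ vertices. Give the edge $xy$ the weight $|q_x|^p\mu_x^{1-p}+|q_y|^p\mu_y^{1-p}$. The total weight is $d\|q\|_\mu^p$. Examine these edges in order of decreasing weight, keeping an edge if the kept edges then still form a pseudoforest, and discarding it otherwise. An edge is discarded only if both its ends lie in components that already contain a cycle.

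After $l$ edges have been examined, let $Z$ be the union of the components that contain a cycle. The set $Z$ spans exactly $|Z|$ kept edges, and it spans all the discarded ones. By sparsity, at most $\eta|Z|\le\eta l$ edges have been discarded. Consequently, for every $u\ge0$, at most a fraction $\eta$ of the edges of weight greater than $u$ are discarded. Integrating over $u$ shows that the discarded weight is at most $\eta d\|q\|_\mu^p$.

Let $q''$ be the restriction of $q$ to the ends of the discarded edges, and let $q'=q-q''$. Then $\|q''\|_\mu\le(\eta d)^{1/p}\|q\|_\mu$, and Step 2 applies to $q'$. Hence
$$\|q\|_\mu\le C_1\|q(P-t)\|_\mu+(3C_1+1)\|q''\|_\mu,$$
and (3.6) follows.

*Step 4: arbitrary vectors.* Now let $q'$ be the restriction of $q$ to the set where $|q_x|>\mu_x\|q\|/m$, and let $q''=q-q'$. This set has at most $m$ elements, because $\mu\ge\mathbf e$. Also,
$$\|q''\|_\mu^p=\sum_x|q''_x|\Big(\frac{|q''_x|}{\mu_x}\Big)^{p-1}\le m^{1-p}\|q\|^p.$$
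Applying (3.6) to $q'$, we obtain
$$\|q\|_\mu\le2C_1\|q(P-t)\|_\mu+(6C_1+1)m^{-\gamma}\|q\|.$$
Take $t$ to be the point of $\mathcal I$ nearest to $z$. By (3.3),
$$\|q(P-t)\|_\mu\le\|q(A-z)\|_\mu+2\varepsilon_1\|q\|_\mu.$$
The choices $\varepsilon_1=1/(8C_1)$ and $C=2(6C_1+1)(d+1)^\gamma$ give (3.2). $\square$

A suitable weight exists for every sufficiently small perturbation.

**Corollary 3.1.** *Let the graph be $(\eta,s)$-sparse, and let $\|A-P\|\le\varepsilon$, where $0<\varepsilon\le\alpha\varepsilon_1/4$. Then there is an admissible $\mu$ with $\|\mu\|\le4N/\alpha$ such that (3.2) holds for all $q$ and all $z$ with $\operatorname{dist}(z,\mathcal I)\le\varepsilon_1$.*

*Proof.* Put
$$K=P+\frac{\alpha}{2\varepsilon}|A-P|,\qquad\mu=\mathbf e\sum_{n\ge0}(1+\alpha)^{-n}K^n.$$
Since $\|K\|\le1+\alpha/2$, the series converges and $\|\mu\|\le2(1+\alpha)N/\alpha\le4N/\alpha$. Clearly $\mu\ge\mathbf e$ and $\mu K\le(1+\alpha)\mu$. The last inequality gives both $\mu P\le(1+\alpha)\mu$ and $\mu|A-P|\le(4\varepsilon/\alpha)\mu$, so Theorem 3.1 applies. $\square$

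## 4. The case of random regular graphs

The following theorem is our main result.

**Theorem 4.1.** *For every $d\ge3$ and $\delta\in(0,\frac12)$ there is an $\varepsilon>0$ such that, for almost every $d$-regular graph, all complex matrices $A$ with $\|A-P\|\le\varepsilon$ have the following properties.*

(a) *If $A=W^{-1}BW$ with $B$ diagonal, then*
$$\kappa(W)\ge D(A)\ge U(A)\ge N^{1/2-\delta}.$$

(b) *If, in addition, $A$ is an irreducible transition matrix and $\|\bar A-P\|\le\varepsilon$, then*
$$\kappa(W)\ge N^{1-\delta}.$$

(c) *If $|z|\le\varepsilon$ and $A-z$ is invertible, then $\|(A-z)^{-1}\|\ge N^{1/2-\delta}$. Here $A$ need not be diagonalizable.*

*Proof.* Put $\gamma=\frac12-\frac\delta4$, and take $\alpha$, $\eta$, $\varepsilon_1$, and $C$ from Section 3. Fix $r\in(0,1/d]$ such that
$$\frac{c_d}{18r}>\frac{16C^2}{\alpha}.\tag{4.1}$$
Then choose $\varepsilon\in(0,r]$ so that
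$$4\varepsilon\le\alpha\varepsilon_1,\quad4\varepsilon<\operatorname{dist}(1,\mathcal I),\quad3d\varepsilon\le\min(\alpha,\varepsilon_1),\quad16d\varepsilon\le\delta,\quad4\varepsilon^2\le c_dr^3.$$
Assume that the graph has the properties in (G1)–(G3), and put $s=\sigma N$.

Call an eigenvalue of $A$ *central* if it lies within $4\varepsilon$ of $\mathcal I$. Central eigenvalues differ from 1. Since $\sum_k\lambda_k^2=N/d$, at most $Nd/(4(d-1))\le3N/8$ eigenvalues of $P$ lie outside $\mathcal I$. By (2.5), $|z_k-\lambda_k|>4\varepsilon$ for at most $N/8$ indices. Thus at least $N/2$ eigenvalues of $A$, counted with multiplicity, are central.

(a) Take $\mu$ from Corollary 3.1, and let $J=\{j:\beta_j\text{ is central}\}$. Every row $q$ of $\Pi_j$ satisfies $q(A-\beta_j)=0$. Applying (2.4) to $\Pi_j$, and then (3.2) to its rows, we obtain
$$\operatorname{rank}\Pi_j\le C^2s^{-2\gamma}\sum_x\mu_x\|e_x\Pi_j\|^2,\qquad j\in J.$$
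These ranks sum to at least $N/2$, and $\|\mu\|\le4N/\alpha$. Hence there is an $x$ for which the vectors $u_j=e_x\Pi_j$ satisfy
$$\sum_{j\in J}\|u_j\|^2\ge\frac{\alpha s^{2\gamma}}{8C^2}.$$
For independent uniform signs, the inequalities of Khintchine and Minkowski give
$$\mathrm E\Big\|\sum_{j\in J}\pm u_j\Big\|\ge\frac1{\sqrt3}\sum_y\Big(\sum_{j\in J}|u_j(y)|^2\Big)^{1/2}\ge\frac1{\sqrt3}\Big(\sum_{j\in J}\|u_j\|^2\Big)^{1/2}.$$
Each matrix $\sum_{j\in J}\pm\Pi_j$ is a difference of two spectral projections. Therefore
$$U(A)\ge\frac{\sqrt\alpha}{10C}\,s^\gamma.\tag{4.2}$$
For large $N$, this and (2.1) prove (a).

(b) Let $\pi$ be the stationary distribution of $A$, and put $\mu=\pi/\min_x\pi_x$. The rows of $A-P$ and $\bar A-P$ sum to zero, so their entries have modulus at most $\varepsilon/2$. For adjacent $x$ and $y$,
$$\frac{\mu_x}{\mu_y}=\frac{\bar A_{yx}}{A_{xy}}\le\frac{2+d\varepsilon}{2-d\varepsilon}\le1+2d\varepsilon.$$
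Thus $\mu$ is admissible, and $\max_x\mu_x\le N^{4d\varepsilon}$ by (G2). Moreover,
$$(\mu|A-P|)_y=\sum_x|\mu_y\bar A_{yx}-\mu_xP_{xy}|\le\mu_y\|\bar A-P\|+\sum_x|\mu_y-\mu_x|P_{xy}\le3d\varepsilon\mu_y.$$
The same bound holds with $A$ and $\bar A$ interchanged. So Theorem 3.1 applies to both matrices with this weight.

Suppose that the eigenvalue $B_{kk}$ is central. The row vector $u$ with entries $u_x=\mu_xv_k(x)$ is a left eigenvector of $\bar A$ for this eigenvalue. By the Cauchy–Schwarz inequality and (3.2),
$$1=\Big|\sum_x\frac{w_k(x)u_x}{\mu_x}\Big|\le C^2s^{-2\gamma}\|w_k\|\,\|u\|\le C^2s^{-2\gamma}N^{4d\varepsilon}\|w_k\|\sum_x|v_k(x)|.$$
Replace the maximum over $x$ in (2.1) by the average, and retain only the central indices $k$. We obtain
$$\kappa(W)\ge\frac{s^{2\gamma}N^{-4d\varepsilon}}{2C^2}\ge\frac{\sigma^{2\gamma}}{2C^2}N^{1-3\delta/4},$$
which proves (b) for large $N$.

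(c) Put $G=(A-z)^{-1}$, and suppose that $\|G\|\le s^\gamma$. Take $\mu$ from Corollary 3.1. Since $\|e_x\|_\mu\le1$, inequality (3.2) gives $\|e_xG\|_\mu\le2C$ for all $x$. By (2.4),
$$\sum_k|z_k-z|^{-2}\le16C^2N/\alpha.$$
On the other hand, (2.5) shows that $|z_k-\lambda_k|>r$ for at most $2N\varepsilon^2/r^2\le c_drN/2$ indices. By (G3), at least $c_drN/2$ of the $z_k$ lie within $3r$ of $z$. The sum is therefore at least $c_dN/(18r)$, contrary to (4.1). Hence $\|G\|>s^\gamma$, which proves (c) for large $N$. $\square$

**Remark 4.1.** By (2.3), the exponent $\frac12$ for $U(A)$, the exponent $1$ in (b), and the exponent $\frac12$ in (c) cannot be increased: take $A=P$ and, in (c), $z=\mathrm i\varepsilon$. We do not know whether $\frac12$ is the best exponent for $D(A)$, or whether (b) holds for all perturbations.

**Remark 4.2.** Part (b) covers all reversible chains within distance $\varepsilon$ of $P$. It also covers all diagonalizable doubly stochastic matrices within distance $\varepsilon/d$. Indeed, each column of $A-P$ then sums to zero and has at most $d$ negative entries, each of modulus at most $\varepsilon/(2d)$. Thus $\|\bar A-P\|=\|(A-P)^\top\|\le\varepsilon$.

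**Remark 4.3.** The proof of (4.2) uses only sparsity. By the Moore bound for irregular graphs [1], a graph of girth $g$ is $(\eta,s)$-sparse with $s=(1+2\eta)^{\lfloor(g-1)/2\rfloor}$. The graphs of logarithmic girth in [16] therefore give explicit chains for which $U$ is at least a positive power of $N$ throughout a ball of fixed radius.

A large $\kappa(W)$ might only mean that (2.2) is a poor bound. The next corollary shows that, for matrices with real spectrum, the eigenvalues really are unstable.

**Corollary 4.1.** *In the setting of Theorem 4.1, suppose that $\|A-P\|\le\varepsilon$ and that all eigenvalues of $A$ are real. Then $\mathrm i\varepsilon$ is an eigenvalue of $A+F$ for some complex $F$ with $\|F\|\le N^{-1/2+\delta}$.*

*Proof.* By Theorem 4.1(c), there is a $q$ with $\|q\|=1$ such that $u=q(A-\mathrm i\varepsilon)$ has norm at most $N^{-1/2+\delta}$. Choose a column vector $f$ with entries of modulus one and $qf=1$, and put $F=-fu$. Then $\|F\|=\|u\|$ and $q(A+F)=\mathrm i\varepsilon q$. $\square$

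Thus, for reversible chains near $P$, no constant smaller than $\varepsilon N^{1/2-\delta}$ can replace $\kappa(W)$ in (2.2). For $P$ itself, $\sqrt N$ suffices by (2.3).

Finally, we compare two sensitivity bounds from [19, Section 5]. For a transition matrix $A$, let $\tau(A)=\sup\{\|qA\|:q\text{ real},\ \|q\|=1,\ q\mathbf e^\top=0\}$ be its ergodicity coefficient. The condition numbers in those bounds are
$$B_1=\frac1{1-\tau(A)},\qquad B_2=\hat n+\frac{D(A)\beta^{\hat n}}{1-\beta},\qquad\hat n=\Big\lceil\frac{\log D(A)}{\log(1/\beta)}\Big\rceil.$$

**Corollary 4.2.** *Take $\delta=\frac14$ in Theorem 4.1, and put $P_*=(1-\frac\varepsilon4)P+\frac{\varepsilon}{4N}\mathbf e^\top\mathbf e$. For almost every $d$-regular graph, every diagonalizable transition matrix $A$ with $\|A-P_*\|\le\varepsilon/8$ satisfies*
$$B_1\le\frac8\varepsilon,\qquad B_2\ge\frac{\log N}{2\log(4d)}.$$

*Proof.* We have $\tau(A)\le\tau(P_*)+\varepsilon/8\le1-\varepsilon/8$. Also $\|A-P\|\le\varepsilon$, so $D(A)\ge N^{1/4}$. The $\varepsilon$ chosen above is at most $1/(3d)$, and (2.5) gives
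$$1+N\beta^2\ge\sum_k|z_k|^2\ge N\big(d^{-1/2}-\sqrt2\,\varepsilon\big)^2\ge\frac N{2d}.$$
Hence $\beta^2\ge1/(4d)$ for $N\ge4d$, and the bound on $B_2\ge\hat n$ follows. $\square$

## 5. The case of banded matrices

Theorem 4.1 fails for $d=2$. More generally, ill-conditioning can always be removed when the states are arranged along a line or a cycle and the jumps are bounded.

**Theorem 5.1.** *For every integer $b\ge1$ and every $\varepsilon>0$ there is a $K(b,\varepsilon)<\infty$ with the following property. Let $P$ be a transition matrix on the cycle $\mathbb Z_N$ such that $P_{xy}=0$ whenever $x$ and $y$ are at distance greater than $b$. Then there is a real matrix $A=W^{-1}BW$, with $B$ diagonal, such that*
$$\|A-P\|\le\varepsilon,\qquad\kappa(W)\le K(b,\varepsilon).$$

*Proof.* Real matrices with distinct eigenvalues are dense among real matrices. By compactness, every real matrix of order at most $n$ and norm at most 2 is within $\varepsilon/12$ of a real matrix that has an eigenvector matrix of condition number at most some $K_0(n,\varepsilon)$. The same holds for direct sums of such matrices, as we see by scaling each eigenvector matrix to have norm 1. We reduce the theorem to this case.

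Fix an integer $L>2b$ with $18b/(L-2b)\le\varepsilon/12$. We may assume that $N\ge L^2$. Round the entries of $P$ down to multiples of $\varepsilon/(6b+3)$. The resulting matrix $T$ satisfies $\|T\|\le1$ and $\|T-P\|\le\varepsilon/3$.

Cut the cycle into consecutive arcs of length $L$ or $L+1$, numbered cyclically, and write $(i,r)$ for the $r$th state of arc $i$. The *type* of an arc is the principal submatrix of $T$ on it. The number of types is bounded by some $M=M(b,\varepsilon)$.

Form a directed multigraph on the types, with an edge labelled $i$ from the type of arc $i-1$ to the type of arc $i$. In-degrees equal out-degrees, so the edges split into simple cycles, each of length at most $M$. Let $\psi(i)$ be the edge that follows $i$ in its cycle. Arcs $i$ and $\psi(i)-1$ have the same type. Hence
$$\varphi(\psi(i)-1)=i$$
defines a permutation $\varphi$ of the arcs that preserves types.

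Every cyclic permutation is a product of two reflections, so $\varphi=\varphi_2\circ\varphi_1$ for two involutions that preserve types. For $u\in[0,1]$, let $R_l(u)$ be the matrix, indexed by arcs, that rotates through the angle $\pi u/2$ each coordinate plane whose two indices are exchanged by $\varphi_l$, and fixes the other coordinates. The product $R(u)=R_1(u)R_2(u)$ does not mix different types, and
$$R(0)=I,\qquad e_iR(1)=\pm e_{\varphi(i)},\qquad\|R(u)^{\pm1}\|\le2,\qquad\|R(u)-R(u')\|\le9|u-u'|.$$
Put $u_r=\min\{1,\max\{0,(r-b)/(L-2b)\}\}$. Define $Q$ by $Q_{(i,r),(j,r)}=R(u_r)_{ij}$, with all other entries zero. Then $\|Q^{\pm1}\|\le2$.

Write $T=T_0+T_1$, where $T_0$ contains the entries within arcs and $T_1$ those between different arcs. On the arcs of one type, the block of $T_0$ for the positions $r,r'$ is a multiple $t_{rr'}I$ of the identity, and it vanishes if $|r-r'|>b$. The corresponding block of $Q^{-1}T_0Q$ is $t_{rr'}R(u_r)^{-1}R(u_{r'})$. Consequently,
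$$\|Q^{-1}T_0Q-T_0\|\le\frac{18b}{L-2b}\le\frac\varepsilon{12}.$$

The matrix $T_1$ only links the last $b$ states of an arc $j$ with the first $b$ states of arc $j+1$. At these positions $Q$ acts as $R(1)$ and as $I$, respectively. So $Q^{-1}T_1Q$ has norm at most 1 and only links arc $\varphi(j)$ with arc $j+1$, that is, arc $i$ with arc $\psi(i)$. It follows that
$$T'=T_0+Q^{-1}T_1Q$$
is, after reordering the states, a direct sum of matrices of order at most $M(L+1)$ and norm at most 2.

Choose a real $A'$ within $\varepsilon/12$ of $T'$ as in the first paragraph, and put $A=QA'Q^{-1}$. Then
$$\|A-P\|\le4\|A'-Q^{-1}TQ\|+\frac\varepsilon3\le\varepsilon,$$
and $A$ has an eigenvector matrix of condition number at most $4K_0(M(L+1),\varepsilon)$. $\square$

**Remark 5.1.** The matrix $A$ may have negative entries, and we do not know whether it can be chosen stochastic.

**Remark 5.2.** The random walk on the torus $\mathbb Z_n^k$ is the average of $k$ walks, each acting on one coordinate. Perturbing each of them as in Theorem 5.1, and taking the tensor product of the eigenvector matrices, gives $\kappa(W)\le K(1,\varepsilon)^k$ within distance $\varepsilon$, for all $n$. Thus the two-dimensional torus and a typical graph of the same degree 4 behave in opposite ways.

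## Appendix A. Comparison with earlier results

Theorem 1.1 of [2] states that a Euclidean perturbation of relative size $h\in(0,1)$ can reduce the Euclidean condition number of the eigenvectors to at most $4N^{3/2}(1+1/h)$. Take $h=\varepsilon/N$ with $\varepsilon<1$. Comparison of norms then shows that every transition matrix is within $\varepsilon$ of a complex matrix with
$$\kappa(W)\le8N^{7/2}/\varepsilon.$$
Theorem 4.1 shows that, for small fixed $\varepsilon$, a positive power of $N$ cannot be avoided in such a bound. The lower bound in [2, Proposition 4.1] is of a different kind, since it concerns a fixed Jordan block as the perturbation tends to zero. We know of no earlier lower bound that grows with $N$ at a fixed distance.

Our examples say nothing about the Euclidean problem. The difference between the two norms is clearest in Theorem 4.1(c). In the Euclidean norm, raising the small singular values puts every matrix within $\varepsilon$ of one whose inverse has norm at most $1/\varepsilon$.

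The closest antecedents of Theorem 3.1 are the restricted isometry inequalities for expanders, proved for $p=1$ by Berinde *et al.* [4] and for $p<2$ by Guruswami, Manohar and Mosheiff [11]. They show that kernel vectors of a sparse rectangular matrix are spread out, and the truncation in Step 4 comes from that literature. For random matrices, the result of [11] requires the degree to be large in terms of $p$. Theorem 3.1 holds for all $d\ge3$ and $1<p<2$, uniformly over $\mathcal I$, and for all admissible weights. The weights are what allow arbitrary perturbations of small norm.

The role of $p<2$ in Step 2 reflects the classical $\ell_p$ spectral theory of regular trees [10]. The geometric series in Corollary 3.1 is a standard change of density; see [20]. For the unperturbed matrix $P$, delocalization of eigenvectors was proved in [7] for graphs with few short cycles and, in a much stronger form, in [13] for random regular graphs. Those results do not address arbitrary perturbations of fixed size.

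The slowly turning rotations in the proof of Theorem 5.1 are Berg's gradual exchange technique [3], devised for weighted shifts in Hilbert space. We apply it to all arcs at once, using two involutions to keep the total variation norm under control.
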